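# A Trichotomy of Problem-Dependent Regret in Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in which episodic MDPs risk-sensitive reinforcement learning (RL) with the exponential utility admits regret polynomial in the horizon $H$. The answer depends only on which transitions are possible. For each transition pattern, the least exponent $\alpha$ such that regret $\tilde O(\mathrm{poly}(H)K^{\alpha})$ over $K$ episodes is attainable for every risk parameter $\beta$ is $1/2$, $2/3$ or $1$. We give a combinatorial criterion for each case. In particular, communicating MDPs never require an exponential factor, but removing it can cost the rate $K^{2/3}$, even with two states. The classification rests on an explicit formula for the regret of a transition kernel under worst-case rewards. On the class singled out by Hu and Leung (2023), this formula is tight up to polynomial factors for every kernel and every $K$, when rewards may depend on the next state. One efficient algorithm attains it with no prior knowledge of the MDP. Its bound does not depend on $\beta$ and also holds for iterated CVaR and other recursive criteria.

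## 1 INTRODUCTION

In risk-sensitive RL an agent learns to control an unknown environment while caring about more than its mean reward. Under the exponential utility (Howard and Matheson, 1972), a policy $\pi$ with total reward $R$ has value

$$V^\pi:=\frac1\beta\ln\mathbb E_\pi[e^{\beta R}].\tag{1}$$

The agent seeks risk when $\beta>0$ and avoids it when $\beta<0$.

Since the first analysis by Fei et al. (2020), regret bounds for (1) have grown exponentially in $|\beta|H$, and lower bounds show that some MDPs require this. Hu and Leung (2023) asked how much the structure of the MDP can help. Their problem-dependent bound contains a coefficient of variation and a product $\Lambda$ of up to $H-1$ likelihood ratios. They left open whether these ratios are necessary. Their main example is the class of MDPs whose positive transition probabilities are all at least $p$, where

$$p\ge\sqrt H\,e^{-|\beta|/2}.\tag{2}$$

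With $S$ states and $A$ actions, they bound the regret on this class by $\tilde O(e^{|\beta|(H-1)/2}\sqrt{HSAK}/|\beta|)$. This has the same exponential factor as the worst-case lower bound. However, that lower bound is proved on MDPs with a transition probability of about $e^{-|\beta|(H-1)}$. It does not tell us whether any given environment is hard.

The difficulty is that (1) can put constant weight on a state that the optimal policy visits with exponentially small probability. An optimistic algorithm waits for its own greedy policy to arrive there. An agent can also go there on purpose, using a policy that it knows to be bad. We call such an episode a *stress test*. We show that the cheaper of waiting and stress testing determines the regret.

Our contributions are as follows.

1. **A trichotomy (Theorem 3).** Every transition pattern has minimax regret $\min\{K^\alpha,e^{\Theta(H)}\sqrt K\}$, up to factors polynomial in $H$, $|\beta|$ and $\ln K$, whenever (2) holds. The exponent $\alpha\in\{1/2,2/3,1\}$ is read off the pattern. The upper bound holds for all $\beta$, and for fixed large $|\beta|$ the exponent is tight up to $O(e^{-|\beta|})$.

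2. **Communicating MDPs (Corollary 3.1).** Regret $\tilde O(H^4K^{2/3})$ is attainable on every communicating pattern. For every $\beta\ne0$, no smaller exponent works for all such patterns, even with a factor subexponential in $H$.

3. **A formula for each kernel (Theorems 1 and 2).** We define a statistic $\Psi(P,K)$ from the smallest positive and the largest probability of visiting each state. One algorithm has regret at most $\Psi$ times a polynomial, uniformly over a large family of risk criteria. Under (2), a lower bound of order $\Psi/|\beta|$ holds around every kernel.

### 1.1 Related Works

Worst-case regret for (1) is studied by Fei et al. (2020, 2021) and Liang and Luo (2024), and for recursive certainty equivalents by Xu et al. (2023). Essakine and Vernade (2026) close the exponential gap for best policy identification, with a bound exponential in the largest return. Bahrami et al. (2026) give near-optimal bounds for the discounted problem with a generative model. Hu and Leung (2023) brought the problem-dependent viewpoint of Zanette and Brunskill (2019) to this setting.

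Two papers on other criteria are closest to ours. For iterated CVaR, Du et al. (2023) bound the regret in terms of the smallest positive visitation probability. This corresponds to the second of the three terms in our formula. For robust MDPs, including the KL-regularized ones that correspond to $\beta<0$, He et al. (2025) use a ratio of worst-case to nominal visitation probabilities. Both papers prove $\sqrt K$ bounds for optimistic algorithms, with lower bounds on specially built instances. Our lower bound applies around every kernel, and our upper bound can remain polynomial when the smallest positive visitation probability is exponentially small.

The exponents $1/2$, $2/3$ and $1$ also classify partial monitoring games (Bartók et al., 2014) and feedback graphs (Alon et al., 2015). The use of forced exploration to reach $2/3$ comes from that literature (Cesa-Bianchi et al., 2006). We also borrow planning to reach a chosen state (Kearns and Singh, 2002; Jin et al., 2020), relative-error estimation of transitions (Shi and Chi, 2024), end components (de Alfaro, 1997), and subset constructions for MDPs (Doyen et al., 2019).

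## 2 PRELIMINARIES

### 2.1 Episodic MDP

The MDP has $S$ states, $A\ge2$ actions, horizon $H\ge2$, a fixed initial state $s_1$, and a kernel $P=\{P_h\}_{h\in[H]}$. Rewards $r_h(s,a,s')\in[0,1]$ are deterministic. If they do not depend on $s'$, as in Hu and Leung (2023), we call them *state-action rewards*. The agent knows neither $P$ nor $r$. We write $[P_hf](s,a):=\sum_{s'}P_h(s'|s,a)f(s')$.

Policies are deterministic and Markov unless stated otherwise. Let $d_h^\pi(s)$ be the probability that $\pi$ visits $s$ at step $h$. A *node* $(h,s)$, and each *triple* $z=(h,s,a)$ at that node, is *reachable* if $d_h^\pi(s)>0$ for some $\pi$. For reachable $z$, put

$$\underline d(z):=\min\{d_h^\pi(s):d_h^\pi(s)>0\},\qquad \bar d(z)=\bar d_h(s):=\max_\pi d_h^\pi(s).$$

By dynamic programming, randomization and memory do not increase $\bar d$.

Let $p(z)$ be the smallest positive entry of $P(\cdot|z):=P_h(\cdot|s,a)$. Let $p>0$ be a lower bound on $p(z)$ over reachable triples. A reachable triple is *random* if $p(z)<1$, in which case $p(z)\le1/2$. We assume that a random triple exists. For random $z$, define

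$$\ell(z):=p(z)\underline d(z),\qquad u(z):=p(z)\bar d(z),$$

$$\psi(z):=\min\left\{K,\ \sqrt{\frac K{\ell(z)}},\ \left(\frac{K^2}{u(z)}\right)^{1/3}\right\},\qquad \Psi=\Psi(P,K):=\max_{z\text{ random}}\psi(z).\tag{3}$$

The three terms are the costs of not learning $z$, of waiting for it, and of stress testing it. Let $u_*$ be the minimum of $u(z)$ over random triples. Since $\psi=K/\max\{1,(K\ell)^{1/2},(Ku)^{1/3}\}$ and $\ell\le u$, we have

$$\min\{K,\sqrt{K/u_*}\}\le\Psi.\tag{4}$$

**Lemma 1** (Rare nodes follow rare random triples). *If $0<d_h^\pi(s)<1$, some random triple $z$ before step $h$ has $\ell(z)\le d_h^\pi(s)$. If $0<\bar d_h(s)<1$, some random triple $z$ before step $h$ has $u(z)\le\bar d_h(s)$. Consequently, $p(z)\bar d(z)\ge u_*$ for every reachable $z$.*

*Proof.* Take a path to $(h,s)$ of positive probability, under $\pi$ in the first case. It contains a random triple, since otherwise the node would be reached surely. From the last such triple $z$, the rest of the path has probability at least $p(z)$. This proves the first two claims. The third follows by applying the second to the nodes of non-random triples. ∎

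### 2.2 Risk-sensitive Reinforcement Learning

Let $\rho$ be a real functional of the law of a finitely supported variable, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. Call $\rho$ *risk-averse* if $\rho(X)\le\rho(X')$ whenever $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all nondecreasing concave $\phi$ (compare Mao and Wang, 2020). Call $\rho$ *admissible* if either $\rho$ or $X\mapsto-\rho(-X)$ is risk-averse. Admissible criteria are monotone. They include $\beta^{-1}\ln\mathbb Ee^{\beta X}$ for every $\beta\ne0$, CVaR at every level, and optimized certainty equivalents.

Write $\rho_\nu(f)$ for $\rho(f(s'))$ with $s'\sim\nu$. Values are defined by $V_{H+1}^\pi=0$ and

$$V_h^\pi(s)=\rho_{P(\cdot|z)}\big(r(z,\cdot)+V_{h+1}^\pi\big),\qquad z=(h,s,\pi_h(s)).$$

Maximizing over the action at each step gives $V^*$. For the exponential utility, $V_1^\pi(s_1)$ equals (1). If $\pi^k$ is played in episode $k$, then

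$$\mathrm{Regret}(K):=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

### 2.3 Transition Patterns

A *pattern* $G$ assigns a nonempty set of successors $G(s,a)$ to each state-action pair. We assume that every state can be reached from $s_1$ and that some $G(s,a)$ has at least two elements.

For $p\le1/(2S)$, let $\mathcal M(G,p,H)$ be the class of MDPs with state-action rewards in which every $P_h(\cdot|s,a)$ has support $G(s,a)$ and positive entries at least $p$. Probabilities and rewards may vary with $h$. Let $\mathfrak R_\beta(H,K)$ be the minimax expected regret on this class under (1).

A *rule* is a map $f$ from states to actions. For a set of states $U$, let $Uf:=\bigcup_{s\in U}G(s,f(s))$. We extend this notation to words of rules by composition.

**Definition 1.** $G$ *leaks* if there are words $v,w$ with $w$ nonempty, a set of states $F$, and a state $s\in U\setminus F$, where $U=\{s_1\}v$, such that

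$$Uw=U,\qquad Fw\subseteq F,\qquad \{s\}w\cap F\ne\emptyset.$$

Thus repeating $w$ keeps $s$ possible while draining its probability into $F$.

An *end component* is a nonempty set of states, each with a nonempty set of actions, such that these actions never leave the set and make it strongly connected. Let $\mathcal C$ be the set of states that belong to some end component.

**Definition 2.** A node $(h,s)$ is *anchored* if some path from $(1,s_1)$ to it contains a state of $\mathcal C$. The pattern is *anchored* if all but finitely many reachable nodes, over all $h\ge1$, are anchored.

Finally, put

$$\alpha(G):=\begin{cases}1/2&\text{if $G$ does not leak,}\\ 2/3&\text{if $G$ leaks and is anchored,}\\ 1&\text{if $G$ is not anchored.}\end{cases}$$

Appendix D shows that these cases are mutually exclusive.

## 3 THE STRESS-TEST ALGORITHM FOR RISK-SENSITIVE RL

Let $N(z)$ count the visits to $z$ so far, and let $\widehat P(\cdot|z)$ be the empirical law of the next state. If $N(z)=0$, we use an arbitrary point mass and reward $0$. Rewards of observed transitions are known exactly. A triple is *discovered* if its node is $(1,s_1)$ or has been visited.

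Let $\mathrm{Steer}(z)$ be a policy that maximizes the probability of visiting $z$ under $\widehat P$. Set $Y:=HSA$ and $\iota:=\ln(2HS^2AK^2)$. If at least two distinct successors of $z$ have been observed, let $m(z)$ be the smallest of their counts and put

$$b(z):=\min\{1,\sqrt{5\iota/m(z)}\}.$$

Otherwise put $b(z):=0$.

---
**Algorithm 1** STRESS-TEST

For each episode $k=1,\dots,K$:

1. Set $\bar V_{H+1}=0$. For $h=H,\dots,1$ and each $z=(h,s,a)$, compute
$$\bar Q(z)=\min\big\{H-h+1,\ \rho_{\widehat P(\cdot|z)}(r(z,\cdot)+\bar V_{h+1})+Hb(z)\big\},$$
and $\bar V_h(s)=\max_a\bar Q(h,s,a)$. Let $\bar\pi^k$ be greedy for $\bar Q$.
2. Let $z^k$ maximize $b$ among the triples that $\bar\pi^k$ visits with positive probability under $\widehat P$.
3. Draw $\pi^k$ from the following mutually exclusive options.
   - *Stress test:* $\mathrm{Steer}(z^k)$, with probability $b(z^k)/3$.
   - *Survey:* for each discovered $z$, $\mathrm{Steer}(z)$, with probability $1/(3Y(N(z)+1))$.
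   - *Greedy play:* $\bar\pi^k$, with the remaining probability, which is at least $1/3$.
4. Play $\pi^k$ and update the counts.
---

Each episode needs two backward inductions and one forward pass. The algorithm does not know $p$ or the supports, and it never computes $\ell$ or $u$. It spends on stress tests about as much as its current uncertainty may already be costing.

The first lemma explains why the bonus need not depend on the attitude to risk. (See Appendix A for the proof.)

**Lemma 2** (Relative errors suffice). *Let $\rho$ be admissible, $0\le f\le H$ and $\delta\in[0,1]$. If two laws satisfy $\nu\ge(1-\delta)\nu'$ and $\nu'\ge(1-\delta)\nu$, then $|\rho_\nu(f)-\rho_{\nu'}(f)|\le H\delta$.*

Call an episode *good* if, at its start,

$$\left|\frac{\widehat P(s'|z)}{P(s'|z)}-1\right|\le\sqrt{\frac{3\iota}{N(z)P(s'|z)}}\qquad\text{whenever }N(z)P(s'|z)\ge3\iota.\tag{5}$$

Let $M:=12H^2\iota$ and $\delta_z(n):=\sqrt{3\iota/(np(z))}$. A reachable triple is *mature* if $N(z)p(z)\ge M$. An episode is *settled* if it is good and all reachable triples are mature. (The next lemma is proved in Appendix B.)

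**Lemma 3** (Good episodes). *With probability at least $1-1/K$, all episodes are good. In a good episode $k$, the following hold.*

*(a) Every mature random triple satisfies $\delta_z(N(z))\le b(z)\le2\delta_z(N(z))$.*

*(b) Suppose all reachable triples before step $h$ are mature. Then each reachable $z$ at step $h$ is discovered, and $\mathrm{Steer}(z)$ visits it with probability at least $\bar d(z)/4$.*

*(c) If the episode is settled, then $\bar\pi^k$ visits $z^k$ with probability at least $\underline d(z^k)$, and $V_1^*(s_1)-V_1^{\bar\pi^k}(s_1)\le2H^2b(z^k)$.*

## 4 REGRET ANALYSIS

Let $N_k(z)$ be the count at the start of episode $k$. We use one counting argument three times. Let $I_k\in\{0,1\}$ be determined before $\pi^k$ is drawn. Suppose that whenever $I_k=1$, the episode visits $z$ with conditional probability at least $\varphi(N_k(z))>0$. At most one episode with $N_k(z)=n$ can visit $z$, so

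$$\mathbb E\sum_{k=1}^KI_k\,\mathbb I[N_k(z)=n]\le\frac1{\varphi(n)}.\tag{6}$$

An episode costs at most $H$. By Lemma 3, episodes that are not good therefore contribute at most $H$ to the expected regret.

**Good episodes that are not settled.** Charge such an episode to an immature reachable triple $z$ with the smallest step. By Lemma 3(b), the survey of $z$ gives (6) with

$$\varphi(n)=\frac{\bar d(z)}{12Y(n+1)}.\tag{7}$$

By Lemma 1, the expected number of these episodes is at most

$$\sum_z\ \sum_{0\le n<M/p(z)}\frac{12Y(n+1)}{\bar d(z)}\le\sum_z\frac{48YM^2}{p(z)^2\bar d(z)}\le\frac{48Y^2M^2}{p\,u_*}.$$

**Surveys in settled episodes.** Fix a reachable $z$ and let $n_0=\lfloor(K\bar d(z))^{1/2}\rfloor$. By (6) and (7), the expected number of surveys of $z$ in settled episodes is at most

$$\frac{4n_0}{\bar d(z)}+\frac K{3Y(n_0+1)}\le5\sqrt{K/\bar d(z)}.$$

It is also at most $K$. By Lemma 1 and (4), all these surveys cost at most $5HY\Psi$.

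**Stress tests and greedy play in settled episodes.** By Lemma 3(c), their conditional expected cost in episode $k$ is at most

$$Hb(z^k)/3+2H^2b(z^k)\le3H^2b(z^k).$$

This vanishes unless $z^k$ is random. Fix a random triple $z$, and let $I_k$ indicate that episode $k$ is settled and $z^k=z$. Either greedy play or the stress test may visit $z$, so Lemma 3 gives (6) with

$$\varphi(n)=\tfrac1{12}\max\{\underline d(z),\ \delta_z(n)\bar d(z)\}.$$

Let $\epsilon=\psi(z)/K$ and $n_1=3\iota/(p(z)\epsilon^2)$, so that $\delta_z(n)\le\epsilon$ for $n\ge n_1$. Then

$$\begin{aligned}\mathbb E\sum_kI_k\,\delta_z(N_k(z))&\le K\epsilon+12\sum_{1\le n<n_1}\min\left\{\frac{\delta_z(n)}{\underline d(z)},\frac1{\bar d(z)}\right\}\\&\le\psi(z)+12\min\left\{\frac{6\iota}{\ell(z)\epsilon},\ \frac{3\iota}{u(z)\epsilon^2}\right\}.\end{aligned}$$

If $\psi=\sqrt{K/\ell}$, then $1/(\ell\epsilon)=\psi$. If $\psi=(K^2/u)^{1/3}$, then $1/(u\epsilon^2)=\psi$. If $\psi=K$, the left side is at most $K$, because $\delta_z\le1$ at mature triples. In every case the left side is at most $73\iota\psi(z)$.

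Using $b\le2\delta_z$ and adding all contributions, we obtain

$$\mathbb E\,\mathrm{Regret}(K)\le438H^2Y\iota\Psi+5HY\Psi+H\min\left\{K,\frac{48Y^2M^2}{p\,u_*}\right\}+H.\tag{8}$$

## 5 MAIN RESULTS

**Theorem 1** (Problem-dependent regret bound). *For every MDP, every admissible criterion and every $K$, the expected regret of Algorithm 1 is*

$$O\left(H^3SA\,\iota\,\Psi+H\min\left\{K,\frac{H^6S^2A^2\iota^2}{p\,u_*}\right\}\right).$$

*In particular, it is $O(H^4SA\,\iota\,p^{-1/2}\,\Psi)$. The hidden constants are absolute.*

*Proof.* The first bound is (8). For the second, if $X\ge1$ then (4) gives

$$\min\{K,X/u_*\}\le\min\{K,\sqrt{KX/u_*}\}\le\sqrt X\,\Psi.\qquad∎$$

The bound contains neither $\beta$ nor a product of likelihood ratios. For the exponential utility it is tight around every kernel, in the following sense. (See Appendix C for the proof.)

**Theorem 2** (Lower bound around every kernel). *Let $P$ be any kernel, $z$ a random triple at step $h$, and $K\ge1$. In each case below there are rewards $r$ and a kernel $P'$ such that every learner has expected regret at least $L$ in $(P,r)$ or in $(P',r)$. The kernel $P'$ differs from $P$ only in row $z$, by factors in $[3/4,5/4]$. The learner may know $r$ and both candidate kernels, and may play randomized history-dependent policies.*

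*(a) If $e^{|\beta|}\ge2H/p$, one can take*
$$L=\frac{\psi(z)}{2400|\beta|}.$$

*(b) If $h<H$ and $1\le B\le pe^{|\beta|}/2$, one can take state-action rewards and*
$$L=\frac{p\,e^{-h/(pB)}}{128|\beta|}\max\left\{\min\left\{\sqrt{\frac K{\ell(z)}},\left(\frac{K^2}B\right)^{1/3}\right\},\ \min\left\{K,\sqrt{\frac K{u(z)}}\right\}\right\}.$$

Since $p\le1/2$, condition (2) implies the hypothesis of (a). Also, $\Psi(P',K)$ is within a constant factor of $\Psi(P,K)$. Hence $\Psi$ is the regret of each kernel in class (2) under worst-case rewards, up to factors polynomial in $H,S,A,1/p,|\beta|$ and $\ln K$.

We now state the classification, which uses only state-action rewards. (See Appendix D for the proof.)

**Theorem 3** (Trichotomy). *Fix $G$ and $p$, and let $\alpha=\alpha(G)$. There are $c,C>0$, depending only on $G$ and $p$, such that the following hold for all $H\ge C$ and $K\ge1$.*

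*(a) For every admissible criterion and every MDP in $\mathcal M(G,p,H)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le CH^4\iota\,\min\{K^\alpha,\ e^{CH}\sqrt K\}.$$

*(b) If (2) holds, then*
$$\mathfrak R_\beta(H,K)\ge\frac c{|\beta|H^{1/3}}\min\{K^\alpha,\ e^{cH}\sqrt K\}.$$

*(c) If $e^{|\beta|}\ge2/p$ and $H\ge C\ln(2K)$, then*
$$\mathfrak R_\beta(H,K)\ge c\,e^{-|\beta|}K^{\alpha-Ce^{-|\beta|}}.$$

In (c), the risk parameter does not grow with $H$ or $K$. At $H=\lceil C\ln(2K)\rceil$, any factor $e^{o(H)}$ is $K^{o(1)}$. So for each $a<\alpha(G)$ there is a fixed $\beta$, of either sign, for which no bound $e^{o(H)}K^a$ is possible. Thus $\alpha(G)$ is exactly the least exponent attainable for all $\beta$ with a polynomial factor in $H$.

This also addresses the question of Hu and Leung (2023) about $\Lambda$. Without a leak, no exponential factor is needed. On an anchored pattern with a leak, it is needed in front of $\sqrt K$ but not in front of $K^{2/3}$. On a pattern that is not anchored, it is needed in front of every $K^a$ with $a<1$, once $|\beta|$ is large.

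The three cases correspond to classical classes of MDPs (Puterman, 1994). A pattern is *communicating* if every state can reach every other. It is *recurrent* if every rule induces an irreducible chain. Call it *lazy* if $s\in G(s,a)$ for all $(s,a)$, so that any action may fail to move the agent. (The corollary is proved in Appendix E.)

**Corollary 3.1.**

*(i) Every communicating pattern has $\alpha(G)\le2/3$.*

*(ii) A lazy pattern has $\alpha(G)=1/2$ if and only if it is recurrent. It has $\alpha(G)=1$ if and only if $s_1$ cannot be reached from $\mathcal C$. All other lazy patterns have $\alpha(G)=2/3$.*

*(iii) For every $\beta\ne0$ and $a<2/3$, there are a communicating pattern and a $p>0$ for which no bound $\mathfrak R_\beta(H,K)\le e^{o(H)}K^a$ holds.*

For example, take two states and two actions, where one action stays put and the other moves to a random state. This pattern has exponent $2/3$.

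## 6 CONCLUSIONS

We have classified the transition patterns on which risk-sensitive RL is polynomial in the horizon. There are three cases, and one algorithm adapts to all of them. In the middle case, an agent avoids exponential regret by deliberately playing bad policies to sample rare situations.

Our bounds match only up to polynomial factors, and the algorithm is model-based. For small $|\beta|$ the upper bound remains valid but need not be tight, since the risk-neutral rate is $\sqrt K$ on every pattern. We have not determined the exact exponent of a general pattern at a fixed $\beta$. Our lower bounds also use the freedom of the standard episodic model to vary the kernel and the rewards with $h$.

## A PROOF OF LEMMA 2

Suppose first that $\rho$ is risk-averse. Write $\nu=(1-\delta)\nu'+\delta\nu''$ for a law $\nu''$. For nondecreasing concave $\phi$,

$$\mathbb E_\nu\phi(f)\le(1-\delta)\mathbb E_{\nu'}\phi(f)+\delta\phi(H)\le\mathbb E_{\nu'}\phi\big((1-\delta)f+\delta H\big)\le\mathbb E_{\nu'}\phi(f+\delta H).$$

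Hence $\rho_\nu(f)\le\rho_{\nu'}(f)+\delta H$. Exchanging $\nu$ and $\nu'$ gives the other inequality. In the remaining case, apply this result to $X\mapsto-\rho(-X)$ and the function $H-f$. ∎

## B PROOF OF LEMMA 3

Draw $K$ independent successors for each triple in advance, and use them in order. Fix $(z,s',n)$ with $nP(s'|z)\ge3\iota$. By the multiplicative Chernoff bound, the inequality in (5) fails for the first $n$ draws with probability at most $2e^{-\iota}$. A union bound over at most $HS^2AK$ choices gives failure probability at most $1/K$.

Now fix a good episode and a mature triple $z$. Then $\delta:=\delta_z(N(z))\le1/(2H)$, and (5) gives

$$(1-\delta)P(\cdot|z)\le\widehat P(\cdot|z)\le(1+\delta)P(\cdot|z).\tag{9}$$

In particular, all successors of $z$ and their rewards have been observed.

(a) By (9), $m(z)$ lies between $\frac12N(z)p(z)$ and $\frac32N(z)p(z)$. Hence $\delta\le b(z)\le2\delta$.

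(b) A reachable node at step $h>1$ is a successor of a mature triple, so it has been visited. By (9), the probability of any path to step $h$ under $\widehat P$ is between $(1-\frac1{2H})^H\ge\frac12$ and $(1+\frac1{2H})^H\le2$ times its true probability. So $\mathrm{Steer}(z)$ visits $z$ with probability at least $\bar d(z)/2$ under $\widehat P$, and at least $\bar d(z)/4$ under $P$.

(c) The supports of $P$ and $\widehat P$ agree on reachable triples. So $\bar\pi^k$ visits $z^k$ with positive probability, which is then at least $\underline d(z^k)$.

For reachable $z$ and $0\le f\le H$, we have

$$|\rho_{\widehat P(\cdot|z)}(f)-\rho_{P(\cdot|z)}(f)|\le Hb(z).$$

For random $z$ this follows from (9), part (a) and Lemma 2. For other $z$ the two laws coincide. Backward induction and monotonicity now give $\bar V_h\ge V_h^*$ at reachable nodes.

At a node $(h,s)$ that $\bar\pi^k$ can visit, monotonicity and translation equivariance give

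$$(\bar V_h-V_h^{\bar\pi^k})(s)\le2Hb(z^k)+\max_{s'}(\bar V_{h+1}-V_{h+1}^{\bar\pi^k})(s'),$$

where $s'$ ranges over the successors under $\bar\pi^k$. Iterating over $h$ proves the claim. ∎

## C PROOF OF THEOREM 2

Write $z=(h,s^\circ,a^\circ)$ and $\sigma=\operatorname{sign}\beta$. We drop the argument $z$ from $\underline d,\bar d,\ell,u,\psi$. Fix a policy $\pi$ with $d_h^\pi(s^\circ)=\underline d$, and a successor $s^\dagger$ with $P(s^\dagger|z)=p(z)$.

For $\epsilon\in(0,1/4]$, let $P'(s^\dagger|z)=(1+\epsilon)p(z)$ and rescale the other entries of this row proportionally. Since $p(z)\le1/2$, all factors lie in $[3/4,5/4]$. The Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ gives

$$\mathrm{KL}\big(P(\cdot|z)\,\|\,P'(\cdot|z)\big)\le4p(z)\epsilon^2.\tag{10}$$

Index $P$ by $\theta=-1$ and $P'$ by $\theta=1$. A *deviation* is an action $a_t\ne\pi_t(s_t)$ with $t<h$. Let $\mathcal D$ be the event that a deviation occurs, and $\mathcal Z$ the event that $z$ is visited. Below, $\mu$ is any randomized history-dependent policy, and $\mathbb P^\mu$ is its trajectory law under $P$.

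We specify rewards through positive weights $g_t$ on reachable transitions. If $\max g_t/\min g_t\le e^{|\beta|}$, then

$$r_t=\beta^{-1}\ln g_t-\min(\beta^{-1}\ln g_t)$$

lies in $[0,1]$, and $e^{\beta R}$ is a constant multiple of $\prod_tg_t$. Unreachable transitions get reward $0$.

### C.1 A Testing Lemma

**Lemma 4.** *Let $\tilde P$ be a kernel for the steps $t<h$, and let $\tilde{\mathbb P}^\mu$ be the resulting law of $(s_1,a_1,\dots,s_h,a_h)$. Let $\Gamma>0$ be a function of this sequence with $\Gamma=1$ outside $\mathcal D$ and $\Gamma^\sigma\le1/2$ on $\mathcal D$. Suppose there are $C_0,q>0$, $d,\kappa\ge0$ and $\Delta\in(0,1/8]$ such that, for all $\mu$ and $\theta$,*

$$\mathbb E_\theta^\mu e^{\beta R}=C_0J_\theta(\mu),\qquad J_\theta(\mu):=\tilde{\mathbb E}^\mu\big[\Gamma\,(1+\theta\Delta\,\mathbb I[\mathcal Z])\big],\tag{11}$$

$$\tilde{\mathbb P}^\pi(s_h=s^\circ)\ge q,\qquad\mathbb P^\mu(\mathcal Z)\le d+\kappa\,\tilde{\mathbb P}^\mu(\mathcal D).\tag{12}$$

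*If $p(z)\epsilon^2K(d+\kappa q\Delta)\le1/8$, then every learner has expected regret at least $qK\Delta/(8|\beta|)$ in one of the two MDPs.*

*Proof.* Put

$$q'=\tilde{\mathbb P}^\pi(s_h=s^\circ),\qquad \nu(\mu)=\tilde{\mathbb P}^\mu(\mathcal D),\qquad\omega(\mu)=\tilde{\mathbb P}^\mu(\mathcal Z\setminus\mathcal D)\in[0,q'].$$

On $\mathcal D$, the integrand in (11) is at most $3/4$ if $\sigma=1$, and at least $5/4$ if $\sigma=-1$. Therefore

$$\sigma(J_\theta(\mu)-1)\le-\nu/4+\sigma\theta\Delta\omega.$$

Compare $\mu$ with the policy that follows $\pi$ and then, at $(h,s^\circ)$, plays $a^\circ$ if $\sigma\theta=1$ and another action otherwise. Its value $J^c$ of $J_\theta$ satisfies $\sigma(J^c-1)=\Delta q'\,\mathbb I[\sigma\theta=1]$. Hence $\sigma(J^c-J_\theta(\mu))\ge x_\theta$, where

$$x_\theta:=\frac\nu4+\Delta\cdot\begin{cases}q'-\omega&\text{if }\sigma\theta=1,\\ \omega&\text{if }\sigma\theta=-1.\end{cases}$$

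We have $J^c\le9/8$ and $x_\theta\le3/8$, and the logarithm has slope at least $1/2$ on $(0,2]$. It follows that

$$|\beta|\big(V_1^*(s_1)-V_1^\mu(s_1)\big)\ge\sigma\ln\frac{J^c}{J_\theta(\mu)}\ge\frac{x_\theta}2.\tag{13}$$

Let $\mu_k$ be the policy of episode $k$. Suppose both expected regrets are below $qK\Delta/(8|\beta|)$. By (13), $\mathbb E_{-1}\sum_k\nu(\mu_k)\le qK\Delta$. By (12), the expected number of visits to $z$ under $P$ is then at most $K(d+\kappa q\Delta)$.

By the chain rule, the KL divergence between the two laws of the whole interaction is this expected number times the divergence in (10) (see, e.g., Domingues et al., 2021). It is therefore at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The statistic $X=\sum_k\omega(\mu_k)/(Kq')$ lies in $[0,1]$, so its two expectations differ by at most $1/2$. By (13), the two expected regrets sum to at least

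$$\frac{\Delta Kq'}{2|\beta|}\big(1-\mathbb E_{\sigma}X+\mathbb E_{-\sigma}X\big)\ge\frac{qK\Delta}{4|\beta|}.$$

This is a contradiction. ∎

### C.2 Proof of Part (a)

The rewards must put constant weight on the rare node. They must also make a deviation costly in proportion to its chance of reaching that node, after every history that follows $\pi$. We achieve both with a damped Doob transform.

For $t\le h$, let $y_t(s)$ be the probability that $\pi$ reaches $(h,s^\circ)$ from $(t,s)$. Let $\bar y_t(s)$ be the maximum of this probability over policies. Define

$$Z_t=1+\frac{y_t}{\underline d}+\frac{\bar y_t}{\bar d}\quad(t\le h),\qquad Z_{h+1}(s)=1+\frac{\mathbb I[s=s^\dagger]}{p(z)}.$$

Then $Z_1(s_1)=3$, and

$$[P_tZ_{t+1}](s,\pi_t(s))\le Z_t(s)\qquad(t<h).\tag{14}$$

For $t\le h$, let

$$\lambda_t(s,a,s')=\Big(1-\frac1H\Big)\frac{Z_{t+1}(s')}{[P_tZ_{t+1}](s,a)}+\frac1H.$$

On reachable transitions, $1/H\le\lambda_t\le1/p$. Each $\lambda_t(s,a,\cdot)$ has mean $1$ under $P$, so $\tilde P_t:=P_t\lambda_t$ is a kernel.

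In row $z$, the mean of $Z_{h+1}$ is $2$ under $P$ and $2+\epsilon$ under $P'$. So under $P'$ the mean of $\lambda_h$ in this row is $1+2\xi$, where $\xi=(1-1/H)\epsilon/4$. Put $\Delta=\xi/(1+\xi)$, which lies in $[\epsilon/9,\epsilon/4]$.

Take $g_t=\gamma_t\lambda_t$ for $t\le h$, and $g_t=1$ afterwards. Here $\gamma_t=2^{-\sigma}$ at deviations, $\gamma_h=1/(1+\xi)$ at $z$, and $\gamma_t=1$ elsewhere. At each step, the ratio of any two weights is at most $2H/p\le e^{|\beta|}$.

Given $(s_h,a_h)$, the mean of $g_h$ is $1+\theta\Delta\,\mathbb I[\mathcal Z]$. Hence (11) holds with $\Gamma=\prod_{t<h}\gamma_t$.

Consider a path that follows $\pi$ up to $s_t$, where $t\le h$. By (14), its likelihood ratio under $\tilde P$ relative to $P$ telescopes:

$$\prod_{i<t}\lambda_i\ge\Big(1-\frac1H\Big)^{H-1}\frac{Z_t(s_t)}{Z_1(s_1)}\ge\frac{Z_t(s_t)}{3e}.\tag{15}$$

Since $Z_h(s^\circ)\ge1/\underline d$, we obtain $\tilde{\mathbb P}^\pi(s_h=s^\circ)\ge1/(3e)$.

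Let $\tau$ be the time of the first deviation. Using $\bar y_t\le\bar dZ_t$ and (15),

$$\mathbb P^\mu(\mathcal Z)\le\underline d+\sum_{t<h}\mathbb E^\mu\big[\mathbb I[\tau=t]\,\bar y_t(s_t)\big]\le\underline d+3e\,\bar d\,\tilde{\mathbb P}^\mu(\mathcal D).$$

Thus (12) holds with $q=1/(3e)$, $d=\underline d$ and $\kappa=3e\bar d$.

Choose $\epsilon=\psi/(4K)$. Then

$$p(z)\epsilon^2K(d+\kappa q\Delta)\le\epsilon^2K\ell+\epsilon^3Ku\le\frac1{16}+\frac1{64}.$$

Lemma 4 gives regret at least $\psi/(864e|\beta|)\ge\psi/(2400|\beta|)$. ∎

### C.3 Proof of Part (b)

For $t\le h$, let $W_t$ be the set of states from which $\pi$ can reach $(h,s^\circ)$ starting at step $t$. Put $Z_t=B$ on $W_t$ and $Z_t=1$ elsewhere. Put $Z_{h+1}(s)=1+\mathbb I[s=s^\dagger]$.

For $t<h$, define

$$g_t(s,a)=\begin{cases}Z_t(s)/[P_tZ_{t+1}](s,a)&\text{if }a=\pi_t(s),\\(2B)^{-\sigma}&\text{otherwise.}\end{cases}$$

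Under $\pi$, a reachable state of $W_t$ moves into $W_{t+1}$ with probability at least $p$, and a state outside $W_t$ never does. So the first expression lies in $[1,1/p]$, and (14) holds again.

Let $\zeta(s,a)\in[1,2]$ be the average of $[P_hZ_{h+1}](s,a)$ and $[P_h'Z_{h+1}](s,a)$. Set

$$g_h(s,a)=Z_h(s)/\zeta(s,a),\qquad g_{h+1}(s,a)=Z_{h+1}(s),$$

and $g_t=1$ for $t>h+1$. At each step, the ratio of any two weights is at most $2B/p\le e^{|\beta|}$. These weights therefore define state-action rewards.

For $t<h$, let

$$\tilde P_t(s'|s,a)=\frac{P_t(s'|s,a)Z_{t+1}(s')}{[P_tZ_{t+1}](s,a)},\qquad\gamma_t(s,a)=\frac{g_t(s,a)[P_tZ_{t+1}](s,a)}{Z_t(s)}.$$

Then $\gamma_t=1$ along $\pi$. At deviations, $\gamma_t^\sigma\le1/2$ because $Z_t$ and $Z_{t+1}$ take values in $[1,B]$. Along any trajectory,

$$\prod_tg_t=B\cdot\prod_{t<h}\gamma_t\cdot\prod_{t<h}\frac{\tilde P_t}{P_t}\cdot\frac{Z_{h+1}(s_{h+1})}{\zeta(s_h,a_h)}.$$

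The last factor has conditional mean $1+\theta\Delta\,\mathbb I[\mathcal Z]$, where

$$\Delta=\frac{p(z)\epsilon}{2+2p(z)+p(z)\epsilon}\in\Big[\frac{p\epsilon}4,\frac\epsilon4\Big].$$

This proves (11).

Under $\tilde P$ and $\pi$, a reachable state of $W_t$ moves into $W_{t+1}$ with probability at least $pB/(pB+1)\ge e^{-1/(pB)}$. Since $W_h=\{s^\circ\}$, we may take $q=e^{-h/(pB)}$.

By (14), a path following $\pi$ has likelihood ratio at least $1/B$. Hence $\mathbb P^\mu(\mathcal D)\le B\,\tilde{\mathbb P}^\mu(\mathcal D)$, and (12) holds with $(d,\kappa)=(\underline d,B)$. It also holds trivially with $(d,\kappa)=(\bar d,0)$. For these two choices take, respectively,

$$\epsilon=\frac1{4K}\min\Big\{\sqrt{K/\ell},\ (K^2/B)^{1/3}\Big\},\qquad\epsilon=\frac1{4K}\min\Big\{K,\sqrt{K/u}\Big\}.$$

In both cases $\epsilon\le1/4$ and $p(z)\epsilon^2K(d+\kappa q\Delta)\le1/16+1/64$. Lemma 4 gives regret at least $qpK\epsilon/(32|\beta|)$. Taking the larger $\epsilon$ proves the claim. ∎

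## D PROOF OF THEOREM 3

In this appendix, $P$ has pattern $G$ and positive entries at least $p$. Constants depend only on $G$ and $p$.

### D.1 Leaks

**Lemma 5.** *If $G$ does not leak, every positive $d_h^\pi(s)$ is at least $p^{4^S}$. If $G$ leaks, then for all $n$ with $C\le n\le H$, some random triple before step $n$ has $\ell(z)\le e^{-cn}$.*

*Proof.* Suppose $G$ does not leak and $d_h^\pi(s)>0$. For $t\le h$, let $U_t$ be the support of $d_t^\pi$. Let $F_t$ be the set of states from which $\pi$, starting at step $t$, cannot reach $(h,s)$. Then $U_t\pi_t=U_{t+1}$ and $F_t\pi_t\subseteq F_{t+1}$.

Call $t<h$ *lossy* if some state of $U_t\setminus F_t$ has a $\pi_t$-successor in $F_{t+1}$. The probability that $s_t\notin F_t$ equals $1$ at $t=1$ and $d_h^\pi(s)$ at $t=h$. It is unchanged at steps that are not lossy. At a lossy step it retains at least a fraction $p$ of its value, because every state outside $F_t$ has a successor outside $F_{t+1}$.

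Suppose two lossy steps $t<t'$ had $(U_t,F_t)=(U_{t'},F_{t'})$. Then $v=\pi_1\cdots\pi_{t-1}$, $w=\pi_t\cdots\pi_{t'-1}$ and $F=F_t$ would form a leak. So there are at most $4^S$ lossy steps, which proves the first claim.

Now let $(v,w,F,s)$ be a leak. After $vw^j$, the state $s$ has positive probability for every $j$. Let $X$ be the set of states from which some power $w^i$, $i\ge0$, can lead to $s$. Then $X\cap F=\emptyset$, and the complement of $X$ is closed under $w$.

From any state of $X$, the word $w^S$ leads into $F$ with probability at least $p^{S|w|}$. Hence the probability of $s$ after $vw^j$ is at most $(1-p^{S|w|})^{\lfloor j/S\rfloor}$. Take the largest $j$ with $1+|v|+j|w|\le n$ and apply Lemma 1. ∎

### D.2 Anchors

**Lemma 6.** *If $G$ is anchored, every reachable node has $\bar d_h(s)\ge c$. Otherwise, for all $n$ with $C\le n\le H$, some random triple before step $n$ has $u(z)\le e^{-cn}$.*

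*Proof.* Let $x$ be a state of an end component, and let $j\le S$ be the length of a cycle through $x$ in that component. We first show that, starting from $x$, the agent can be at $x$ again after any multiple $T$ of $j$ steps with probability bounded below.

The period of the component divides $j$. By the standard structure of strongly connected digraphs, there is a multiple $T_0$ of the period such that each state in the cyclic class of $x$ has a path of length exactly $T_0$ to $x$. If $T\le T_0$, the agent follows the cycle. Otherwise it stays in the component for $T-T_0$ steps, which surely leaves it in the cyclic class of $x$, and then follows such a path. Either way it succeeds with probability at least $p^{T_0}$.

Now take a path to an anchored node $(h,s)$ through some $x\in\mathcal C$. Any segment of at least $Sj$ transitions repeats a state at two times that are congruent modulo $j$. By deleting such loops, we shorten the parts before and after $x$ to fewer than $S^2$ transitions each. The total deleted length is a multiple of $j$, and the agent can spend it waiting as above. Thus $\bar d_h(s)\ge p^{2S^2+T_0}$.

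If $G$ is anchored, only finitely many reachable nodes remain, and each has $\bar d_h(s)\ge p^{h-1}$. This proves the first claim.

For the second claim, define

$$X_0=\{s:s\notin\mathcal C\},\qquad X_{i+1}=\{s\in X_i:G(s,a)\subseteq X_i\text{ for some }a\}.$$

If $X_{i+1}=X_i\ne\emptyset$, some rule keeps $X_i$ closed. A bottom strongly connected component of that rule in $X_i$ would be an end component outside $\mathcal C$, which is impossible. So $X_S=\emptyset$.

From a state of $X_i\setminus X_{i+1}$, every action leaves $X_i$ with probability at least $p$. Hence, from any state, every policy hits $\mathcal C$ within $S$ steps with probability at least $p^S$. A reachable node that is not anchored therefore satisfies

$$0<\bar d_h(s)\le(1-p^S)^{\lfloor(h-1)/S\rfloor}.$$

The sets of reachable and of anchored states at step $h+1$ are a fixed function of the same two sets at step $h$. This pair of sets is therefore eventually periodic. If $G$ is not anchored, the steps that contain a reachable, unanchored node occur with bounded gaps. Choose the last such step that is at most $n$ and apply Lemma 1. ∎

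Since $\ell\le u$, Lemmas 5 and 6 show that a pattern without a leak is anchored. So $\alpha(G)$ is well defined.

### D.3 Putting Everything Together

**Part (a).** We always have $\ell(z)\ge p^H$, so $\Psi\le\min\{K,e^{CH}\sqrt K\}$. If $G$ does not leak, Lemma 5 gives $\Psi\le C\sqrt K$. If $G$ is anchored, Lemma 6 gives $\Psi\le CK^{2/3}$. Now apply Theorem 1.

**Parts (b) and (c).** Take any $P$ with pattern $G$ and positive entries at least $2p$. The kernel that is uniform on each $G(s,a)$ is one example. The alternative $P'$ of Theorem 2 then also belongs to the class.

For $C\le n\le H$, choose a random triple before step $n$ as follows.

- If $\alpha=1/2$, take any such triple and use $u(z)\le1$.
- If $\alpha=2/3$, take the triple of Lemma 5.
- If $\alpha=1$, take the triple of Lemma 6.

In all three cases, Theorem 2(b) gives, for $1\le B\le pe^{|\beta|}/2$,

$$\mathfrak R_\beta(H,K)\ge\frac{p\,e^{-n/(pB)}}{128|\beta|B^{1/3}}\min\{K^\alpha,\ e^{cn/2}\sqrt K\}.$$

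For (b), take $n=H$ and $B=H/(2p)$. The condition $B\le pe^{|\beta|}/2$ is exactly (2), and $e^{-n/(pB)}=e^{-2}$.

For (c), take $B=pe^{|\beta|}/2$ and $n=\lceil C_1\ln(2K)\rceil$. Choose $C_1$ large enough that the lemmas apply and $e^{cn}\ge K$. The minimum then equals $K^\alpha$. Finally,

$$e^{-n/(pB)}=\exp(-2ne^{-|\beta|}/p^2)\ge cK^{-Ce^{-|\beta|}},\qquad|\beta|B^{1/3}\le e^{|\beta|}.\qquad∎$$

## E PROOF OF COROLLARY 3.1

**Part (i).** A communicating pattern, with all its actions, is itself an end component. So every reachable node is anchored.

**Part (ii).** Let $G$ be lazy, and suppose it has a leak $(v,w,F,s)$. Then $F$ is nonempty and proper. If $f$ is the first rule of $w$, laziness gives $Ff\subseteq Fw\subseteq F$. So $f$ is reducible and $G$ is not recurrent.

Conversely, suppose a rule $f$ has a nonempty proper closed set $F$. We may assume that some action leads from a state $s\notin F$ into $F$. Indeed, if none does, then $s_1\in F$ because all states are reachable. The complement of $F$ is then closed under all actions and can be entered, so we replace $F$ by its complement.

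Let $g$ be $f$ with this entering action at $s$. Let $v$ be a word that can lead to $s$, followed by $g^S$. By laziness, supports only grow, so $U=\{s_1\}v$ contains $s$ and satisfies $Ug=U$. Thus $(v,g,F,s)$ is a leak.

It remains to identify the anchored lazy patterns. If $s_1$ cannot be reached from $\mathcal C$, every node $(h,s_1)$ is reachable and unanchored. If it can, a path may go from $s_1$ to $\mathcal C$, back to $s_1$, on to any state, and then wait there. In that case all nodes with $h>3S$ are anchored.

**Part (iii).** Let $G$ be the two-state example of Section 5, with $p=1/4$. It is lazy, communicating and not recurrent, so $\alpha(G)=2/3$. With $C$ from Theorem 3, choose an integer $m\ge2$ such that

$$e^{m|\beta|}\ge2/p\qquad\text{and}\qquad 2/3-Ce^{-m|\beta|}>a.$$

Form a pattern $G^{(m)}$ as follows. After each state-action pair of $G$, the agent passes deterministically through $m-1$ new states that record the pair. Actions have no effect at these states, and the last of them makes the original transition. This pattern is communicating.

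Given an MDP on $G$ with horizon $H$, pay its reward at each of the $m$ corresponding steps of $G^{(m)}$. The total reward becomes $mR$, and

$$\frac1\beta\ln\mathbb Ee^{\beta mR}=m\cdot\frac1{m\beta}\ln\mathbb Ee^{m\beta R}.$$

A learner on $G^{(m)}$ with parameter $\beta$ and horizon $mH$ therefore gives a learner on $G$ with parameter $m\beta$ and horizon $H$, with regret divided by $m$. Theorem 3(c), applied at $H=\lceil C\ln(2K)\rceil$, rules out every bound of the form $e^{o(H)}K^a$. ∎
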